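\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Joint}{\mathrm{Joint}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of the closed form for entropic optimal transport
between Gaussian measures on Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Minh's formulas for the optimal entropic transport
plan, its density, and the entropic $2$-Wasserstein distance between two
Gaussian measures on a separable Hilbert space. The covariance operators may
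be singular. The starting point is that, for independent $Y$ and
$Z\sim\N(0,K)$, the pair $(\frac{2}{\ep}KY+Z,\,Y)$ is the unique optimal
coupling of its own marginals. A scalar quadratic equation selects $K$, and
uniqueness, applied with the marginals exchanged, produces the density.
We also obtain Minh's theorem on Sinkhorn barycenters from Klein's trace
inequality, without a fixed point theorem.
\end{abstract}

\section{Introduction}

This note concerns entropic optimal transport with quadratic cost between two
Gaussian measures on a Hilbert space. The problem was solved by Minh
\cite{Minh}, whose central result identifies the optimal plan, its
Radon--Nikodym derivative, and the optimal value
\cite[Theorems 3 and 4]{Minh}. We prove this result in full by an elementary
argument. The theorems below are Minh's, and only their proofs differ.

\medskip\noindent
{\bf Infinite-dimensional setting}. Two proofs appear in \cite{Minh}. Yun
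\cite{Yun} later gave a spectral derivation, and Georgakis and Panaretos
\cite{GP} extended the formula for the plan to correlated reference measures.
These arguments are compared with ours in Section~\ref{sec:infinite}.

\medskip\noindent
{\bf Contributions of this work}.
\begin{enumerate}
\item We derive the plan, the density, and the value from one lemma on
Gaussian channels (Section~\ref{sec:plan}). The same argument covers finite
and infinite dimension, and singular and nonsingular covariances.
\item As a supplement, we shorten the proof of the Sinkhorn barycenter
theorem, together with the strict convexity and positivity of the Sinkhorn
divergence (Section~\ref{sec:bary}). The proof of the main theorem does not
depend on this part.
\end{enumerate}

\section{Background and finite-dimensional results}

Throughout, $\H$ is a real separable Hilbert space of any dimension. A
\emph{covariance operator} is a self-adjoint, positive, trace class operator
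on $\H$. We write $C>0$ if $C$ is positive and injective, and $\det$ is the
Fredholm determinant.

Fix $\ep>0$. For probability measures $\mu_0,\mu_1$ on $\H$ with finite second
moments, and $\pi$ in the set $\Joint(\mu_0,\mu_1)$ of their couplings, put
\[
J(\pi)=\E_\pi\|x-y\|^2+\ep\,\KL(\pi\|\mu_0\otimes\mu_1),
\qquad
\OT^\ep(\mu_0,\mu_1)=\inf_{\pi\in\Joint(\mu_0,\mu_1)}J(\pi).
\]
The Sinkhorn divergence is
$\mathrm{S}^\ep(\mu_0,\mu_1)=\OT^\ep(\mu_0,\mu_1)
-\frac12\OT^\ep(\mu_0,\mu_0)-\frac12\OT^\ep(\mu_1,\mu_1)$.

We use two textbook properties of the Kullback--Leibler divergence. First,
$\KL(\pi\|\gamma)\ge0$, with equality only for $\pi=\gamma$. Second, the chain
rule \cite[Theorem C.3.1]{DE} gives, for $\pi\in\Joint(\mu_0,\mu_1)$ and any
probability measure $\nu$ on $\H$,
\begin{equation}\label{eq:chain}
\KL(\pi\|\nu\otimes\mu_1)=\KL(\mu_0\|\nu)+\KL(\pi\|\mu_0\otimes\mu_1)
\quad\text{in }[0,\infty].
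\end{equation}

\medskip\noindent
{\bf Finite-dimensional case}. Closed forms for Gaussian measures on $\R^n$
were obtained in \cite{BG,dBL,JMPC,MGM}. The closest antecedents of our
argument are finite-dimensional. Del Barrio and Loubes \cite{dBL} start from a
Riccati equation, which is \eqref{eq:riccati} below up to scaling, and verify
optimality by inverting the joint covariance matrix. Akyildiz, Del Moral and
M\'iguez \cite{ADM} describe the optimal plan by linear Gaussian kernels in
both directions. Gushchin et al.\ \cite{Gushchin} certify a plan as optimal for
its own marginals from the form of one conditional law. The entropy identity
behind such certificates goes back to Csisz\'ar \cite{Csiszar}. Recovering a
joint density from its two conditional laws is also classical \cite{AP}.

\section{From finite to infinite-dimensional settings}\label{sec:infinite}

When $\dim\H=\infty$, there is no Lebesgue measure and covariance operators
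have no bounded inverse. The proofs known to us deal with this in one of two
ways.

\begin{enumerate}
\item \emph{Optimization over correlation operators.} The first proof in
\cite{Minh} and the proofs in \cite{Yun,GP} reduce the problem to Gaussian
couplings. They factor the cross-covariance, apply the Feldman--H\'ajek
theorem, express the entropy as an infinite determinant, and optimize over
operators. Among these, only \cite{Yun} allows singular covariances.

\item \emph{Verification of the Schr\"odinger system.} The second proof in
\cite{Minh} allows singular covariances. It inserts the potentials found by
the first proof into the Schr\"odinger system and evaluates Gaussian integrals
of quadratic exponentials. This leaves two coupled operator equations and two
determinant equations, which are checked with commutation lemmas for square
roots. Optimality is quoted from the general theory of that system. The
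covariance of the plan is computed only in the first proof.
\end{enumerate}

We construct the plan as a pair of random vectors and use the law of the
\emph{noise} as the reference measure. Gaussianity and the cross-covariance
are then visible from the construction. The only change of Gaussian measure
to be computed is a translation, and optimality follows before the potentials
are known. Uniqueness then does the work of the coupled equations and the
commutation lemmas. In particular, we need neither the Feldman--H\'ajek
theorem nor the Minimum Mutual Information theorem of \cite{Minh}.

\section{Main results}

For covariance operators $C_0,C_1$, define
\begin{gather*}
M_{ij}=-I+\Big(I+\frac{16}{\ep^2}C_i^{1/2}C_jC_i^{1/2}\Big)^{1/2},\\
K_0=C_0^{1/2}\big(I+\tfrac12M_{01}\big)^{-1}C_0^{1/2},\qquad
K_1=C_1^{1/2}\big(I+\tfrac12M_{10}\big)^{-1}C_1^{1/2}.
\end{gather*}
These are covariance operators, because
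$0\le M_{ij}\le\frac{8}{\ep^2}C_i^{1/2}C_jC_i^{1/2}$ and $0\le K_i\le C_i$.

\begin{theorem}[{\bf Optimal plan and entropic distance};
{\cite[Theorems 3 and 4]{Minh}}]\label{thm:main}
Let $\mu_i=\N(m_i,C_i)$, $i=0,1$, be arbitrary Gaussian measures on $\H$.
\begin{enumerate}
\item The functional $J$ has exactly one minimizer in $\Joint(\mu_0,\mu_1)$,
namely
\[
\gamma=\N\left(\begin{pmatrix}m_0\\ m_1\end{pmatrix},
\begin{pmatrix}C_0&C_{XY}\\ C_{XY}^*&C_1\end{pmatrix}\right),
\qquad C_{XY}=\frac2\ep K_0C_1.
\]
\item Its density with respect to $\mu_0\otimes\mu_1$ is
$\alpha(x)\beta(y)\exp(-\|x-y\|^2/\ep)$, where
\begin{align*}
\alpha(x)&=\exp\Big(\la x-m_0,A(x-m_0)\ra
 +\frac2\ep\la x-m_0,m_0-m_1\ra+a\Big),\\
\beta(y)&=\exp\Big(\la y-m_1,B(y-m_1)\ra
 +\frac2\ep\la y-m_1,m_1-m_0\ra+b\Big),
\end{align*}
\[
A=\frac1\ep I-\frac{2}{\ep^2}K_1,\qquad
B=\frac1\ep I-\frac{2}{\ep^2}K_0,\qquad
e^{a+b}=e^{\|m_0-m_1\|^2/\ep}\sqrt{\det\big(I+\tfrac12M_{01}\big)}.
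\]
\item The minimum is
\[
\OT^\ep(\mu_0,\mu_1)=\|m_0-m_1\|^2+\Tr C_0+\Tr C_1-\frac\ep2\Tr M_{01}
+\frac\ep2\log\det\big(I+\tfrac12M_{01}\big).
\]
\end{enumerate}
\end{theorem}

\noindent
{\bf Sinkhorn barycenter}. Let $\mu_i=\N(m_i,C_i)$, $1\le i\le N$, be Gaussian
measures on $\H$, let $w_i>0$ with $\sum_iw_i=1$, and put $c=4/\ep$.

\begin{theorem}[{\bf Sinkhorn barycenter};
{\cite[Theorems 7, 8 and 12]{Minh}}]\label{thm:bary}
The function $(m,C)\mapsto\sum_iw_i\mathrm{S}^\ep(\N(m,C),\mu_i)$ is strictly
convex and has a unique minimizer $(\bar m,\bar C)$. Here
$\bar m=\sum_iw_im_i$, and $\bar C$ is the only bounded positive solution of
\begin{equation}\label{eq:bary1}
C=U_C\sum_{i=1}^Nw_i\Big[C_i^{1/2}
\Big(I+\big(I+c^2C_i^{1/2}CC_i^{1/2}\big)^{1/2}\Big)^{-1}C_i^{1/2}\Big]U_C,
\end{equation}
where $U_C=\big(I+(I+c^2C^2)^{1/2}\big)^{1/2}$.
One has $\bar C>0$ exactly when $\sum_iw_iC_i>0$, and then $\bar C$ is the
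only solution $C>0$ of
\begin{equation}\label{eq:bary2}
C=\frac1c\Big[-I+\Big(\sum_{i=1}^Nw_i
\big(I+c^2C^{1/2}C_iC^{1/2}\big)^{1/2}\Big)^2\Big]^{1/2}.
\end{equation}
Moreover, $\mathrm{S}^\ep(\mu,\mu')>0$ for any two distinct Gaussian measures
$\mu,\mu'$.
\end{theorem}

\section{Entropic $2$-Wasserstein distance between Gaussian measures}
\label{sec:plan}

In this section we prove Theorem~\ref{thm:main}. Set $t=2/\ep$.

\begin{lemma}[{\bf Gaussian channels are optimal plans}]\label{lem:channel}
Let $K$ be a covariance operator, $\nu=\N(0,K)$, and
$q(y)=\frac{t^2}{2}\la y,Ky\ra$. Let $Y$ be a random vector in $\H$ with
$\E\|Y\|^2<\infty$, let $Z\sim\nu$ be independent of $Y$, and put
\[
X=tKY+Z.
\]
Denote by $\gamma$ the law of $(X,Y)$ and by $\mu_0,\mu_1$ its marginals. Then
\begin{equation}\label{eq:channel}
d\gamma(x,y)=e^{t\la x,y\ra-q(y)}\,d\nu(x)\,d\mu_1(y),
\end{equation}
and $\gamma$ is the unique minimizer of $J$ in $\Joint(\mu_0,\mu_1)$.
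\end{lemma}

\begin{proof}
Given $Y=y$, the law of $X$ is $\N(tKy,K)$. This equals
$e^{t\la x,y\ra-q(y)}d\nu(x)$, by the simplest case of the Cameron--Martin
formula: for every $u\in\H$, both measures integrate $e^{\la x,u\ra}$ to
$\exp(t\la u,Ky\ra+\frac12\la u,Ku\ra)$, so they have the same one-dimensional
projections. This proves \eqref{eq:channel}.

Let $\pi\in\Joint(\mu_0,\mu_1)$. By \eqref{eq:channel}, $\gamma$ is equivalent
to $\nu\otimes\mu_1$. The logarithm of its density is $\pi$-integrable,
because $\mu_0$ and $\mu_1$ have finite second moments. Together with
\eqref{eq:chain}, this gives
\[
\KL(\mu_0\|\nu)+\KL(\pi\|\mu_0\otimes\mu_1)
=\KL(\pi\|\nu\otimes\mu_1)
=\KL(\pi\|\gamma)+t\,\E_\pi\la x,y\ra-\E q(Y).
\]
The choice $\pi=\gamma$ shows that $\KL(\mu_0\|\nu)<\infty$. Since $\ep t=2$,
the terms $\E_\pi\la x,y\ra$ cancel in $J(\pi)$, and
\[
J(\pi)=\ep\,\KL(\pi\|\gamma)
+\big[\E\|X\|^2+\E\|Y\|^2-\ep\,\E q(Y)-\ep\,\KL(\mu_0\|\nu)\big].
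\]
The bracket is finite and does not depend on $\pi$, so $\gamma$ is the only
minimizer.
\end{proof}

For $Y\sim\N(0,C_1)$, the output $X$ has covariance $K+t^2KC_1K$. To make this
equal to $C_0$, we use the positive root $r(s)$ of the equation $r+sr^2=1$,
where $s\ge0$:
\begin{equation}\label{eq:r}
r(s)=\frac{2}{1+\sqrt{1+4s}}=\frac{1}{1+sr(s)},\qquad
2sr(s)=\sqrt{1+4s}-1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $m_0=m_1=0$ until the last step. Put $\nu_i=\N(0,K_i)$ and
$q_i(z)=\frac{t^2}{2}\la z,K_iz\ra$. With $D=t^2C_0^{1/2}C_1C_0^{1/2}$,
Eq.~\eqref{eq:r} gives $\frac12M_{01}=Dr(D)$ and
$K_0=C_0^{1/2}r(D)C_0^{1/2}$.

\medskip\noindent
(i) \emph{The plan.} Apply Lemma~\ref{lem:channel} with $Y\sim\mu_1$ and
$K=K_0$. The pair $(X,Y)$ is centered Gaussian with cross-covariance
$tK_0C_1$, and $X$ has covariance
\begin{equation}\label{eq:riccati}
K_0+t^2K_0C_1K_0=C_0^{1/2}\big[r(D)+r(D)Dr(D)\big]C_0^{1/2}=C_0.
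\end{equation}
So $X\sim\mu_0$, and the law $\gamma$ of $(X,Y)$ is the unique minimizer.

\medskip\noindent
(ii) \emph{The density.} The problem is symmetric in its two marginals. Hence
the channel with input $X\sim\mu_0$ and noise $\nu_1$ also gives a minimizer,
which must be $\gamma$. Thus \eqref{eq:channel} holds in both directions:
\[
e^{-t\la x,y\ra}\,\gamma
=\nu_0\otimes(e^{-q_0}\mu_1)=(e^{-q_1}\mu_0)\otimes\nu_1 .
\]
The first marginals of these finite measures agree, so
$\kappa\,\nu_0=e^{-q_1}\mu_0$ with $\kappa=\E e^{-q_0(Y)}>0$. Substituting for
$\nu_0$, we get
\begin{equation}\label{eq:density}
\frac{d\gamma}{d(\mu_0\otimes\mu_1)}(x,y)
=\kappa^{-1}\exp\big(t\la x,y\ra-q_1(x)-q_0(y)\big).
\end{equation}

\noindent
(iii) \emph{The value.} We have $q_0(Y)=\frac12\|W\|^2$, where
$W=t\,r(D)^{1/2}C_0^{1/2}Y$ is centered Gaussian with covariance
$Dr(D)=\frac12M_{01}$. In an eigenbasis of this covariance, the coordinates of
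$W$ are independent with laws $\N(0,\lambda_k)$. Therefore
\[
2\,\E q_0(Y)=\sum_k\lambda_k=\tfrac12\Tr M_{01},\qquad
\kappa=\prod_k(1+\lambda_k)^{-1/2}=\det\big(I+\tfrac12M_{01}\big)^{-1/2}.
\]
From $X=tK_0Y+Z$ we get $t\,\E\la X,Y\ra=2\,\E q_0(Y)$, and the reverse
channel gives $t\,\E\la X,Y\ra=2\,\E q_1(X)$. So the exponent in
\eqref{eq:density} has mean zero under $\gamma$, and
\[
\KL(\gamma\|\mu_0\otimes\mu_1)=-\log\kappa,\qquad
\E\|X-Y\|^2=\Tr C_0+\Tr C_1-\frac\ep2\Tr M_{01}.
\]
This gives the stated value of $J(\gamma)$.

\medskip\noindent
(iv) \emph{The means.} In general, put $x'=x-m_0$, $y'=y-m_1$ and
$\delta=m_0-m_1$. Translation is a bijection from the couplings of the
centered measures onto $\Joint(\mu_0,\mu_1)$. It preserves the entropy term
and adds $\|\delta\|^2$ to the cost, which proves parts 1 and 3. The density
becomes \eqref{eq:density} evaluated at $(x',y')$. Part 2 follows on inserting
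$t^2/2=2/\ep^2$ and
\[
t\la x',y'\ra=\frac1\ep\Big(\|x'\|^2+\|y'\|^2+2\la x'-y',\delta\ra
+\|\delta\|^2-\|x-y\|^2\Big).\qedhere
\]
\end{proof}

\section{Sinkhorn barycenter of Gaussian measures}\label{sec:bary}

In \cite{Minh}, convexity is proved by computing second Fr\'echet derivatives,
and existence by Schauder's theorem. We obtain convexity from a two-sided form
of Klein's inequality (see e.g.\ \cite{Carlen}), whose standard proof we
include. Existence then follows by minimizing over Hilbert--Schmidt operators.

\begin{lemma}[{\bf Klein's inequality}]\label{lem:klein}
Let $u\in C^2[0,\infty)$ satisfy $u(0)=0$ and $0<u''\le1$. Let $P\ne Q$ be
positive operators that are trace class, or merely Hilbert--Schmidt if
$u'(0)=0$. Then
\[
0<\Tr\big[u(Q)-u(P)-u'(P)(Q-P)\big]\le\tfrac12\|Q-P\|_{\HS}^2.
\]
\end{lemma}

\begin{proof}
Choose orthonormal bases with $Pe_j=\lambda_je_j$ and $Qf_k=\sigma_kf_k$. The
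array $\omega_{jk}=\la e_j,f_k\ra^2$ has row and column sums equal to one. The
trace and the squared norm are, respectively,
\[
\sum_{j,k}\omega_{jk}\big[u(\sigma_k)-u(\lambda_j)
-u'(\lambda_j)(\sigma_k-\lambda_j)\big]
\quad\text{and}\quad
\sum_{j,k}\omega_{jk}(\sigma_k-\lambda_j)^2.
\]
Each term is absolutely summable: on bounded sets $u(s)=O(s)$ and
$u'(s)=O(1)$, while $u(s)=O(s^2)$ and $u'(s)=O(s)$ if $u'(0)=0$. Taylor's
formula, applied to each bracket, gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bary}]
Let $\phi(s)=2sr(s)-\log(1+sr(s))$, so that $\phi(0)=0$ and $\phi'=r$. The
last two terms in part 3 of Theorem~\ref{thm:main} add up to
$-\frac\ep2\Tr\phi(t^2C_0^{1/2}C_1C_0^{1/2})$.

The means contribute $\sum_iw_i\|m-m_i\|^2$ to the objective, which is
strictly convex and minimal at $\bar m$. For the covariances, replacing
$C,C_i$ by $tC,tC_i$ reduces all claims to the case $t=1$, $\ep=c=2$. Up to an
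additive constant, the covariance part of the objective is then
\[
F(C)=\tfrac12\Tr\phi(C^2)-\sum_iw_i\Tr\phi\big(C_i^{1/2}CC_i^{1/2}\big).
\]
Since $0\le\phi(s)\le s$, the function $F$ is finite on the closed convex cone
$\HS^+$ of positive Hilbert--Schmidt operators. For bounded $C\ge0$, put
\[
G(C)=Cr(C^2)-\bar K(C),\qquad
\bar K(C)=\sum_iw_iC_i^{1/2}\,r\big(C_i^{1/2}CC_i^{1/2}\big)\,C_i^{1/2}.
\]
By \eqref{eq:r}, $U_C^2=2r(C^2)^{-1}$ and the sum in \eqref{eq:bary1} is
$\frac12\bar K(C)$. Hence \eqref{eq:bary1} is equivalent to $G(C)=0$.

\medskip\noindent
(i) \emph{Convexity.} The functions $\frac12\phi(s^2)$ and $-\phi(s)$ have
second derivatives $r(s^2)/\sqrt{1+4s^2}$ and $r(s)^2/\sqrt{1+4s}$, both in
$(0,1]$. The first has derivative zero at the origin. Applying
Lemma~\ref{lem:klein} to each term of $F$, we obtain, for $C\ne C'$ in
$\HS^+$,
\begin{equation}\label{eq:twosided}
0<F(C')-F(C)-\la G(C),C'-C\ra_{\HS}\le L\|C'-C\|_{\HS}^2,
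\end{equation}
where $L=\frac12(1+\sum_iw_i\|C_i\|^2)$. Thus $F$ is strictly convex and
continuous on $\HS^+$.

\medskip\noindent
(ii) \emph{Existence.} Let $\rho=\|C\|_{\HS}\to\infty$. The function $\phi$ is
increasing and concave with $\phi(0)=0$, hence subadditive, and
$\phi(s)\sim2\sqrt s$ at infinity. So
\[
\tfrac12\Tr\phi(C^2)\ge\tfrac12\phi(\rho^2)\sim\rho,\qquad
\Tr\phi\big(C_i^{1/2}CC_i^{1/2}\big)\le\Tr\phi(\rho C_i)=o(\rho).
\]
The second inequality uses $C\le\rho I$ and the min-max principle. The last
estimate is dominated convergence over the eigenvalues $\lambda$ of $C_i$,
since $\phi(\rho\lambda)/\rho\le\lambda$. Thus $F$ is a coercive, continuous,
convex function on a closed convex subset of a Hilbert space. It attains its
minimum at a unique $\bar C\in\HS^+$.

\medskip\noindent
(iii) \emph{The first equation.} Since $r\le1$, a gradient step of size
$0<\tau\le1$ stays in the cone:
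\[
\bar C-\tau G(\bar C)=\bar C\big(I-\tau r(\bar C^2)\big)+\tau\bar K(\bar C)
\in\HS^+ .
\]
Minimality and \eqref{eq:twosided} give
$0\le(L\tau^2-\tau)\|G(\bar C)\|_{\HS}^2$, and small $\tau$ forces
$G(\bar C)=0$. Any bounded $C\ge0$ with $G(C)=0$ is trace class, because
$C=r(C^2)^{-1}\bar K(C)$, and it minimizes $F$ by \eqref{eq:twosided}. So
$\bar C$ is a covariance operator and is the only bounded positive solution of
\eqref{eq:bary1}.

For $N=1$ we have $G(C_1)=0$, so $\mu_1$ is the unique Gaussian minimizer of
$\mathrm{S}^\ep(\cdot,\mu_1)$. As $\mathrm{S}^\ep(\mu_1,\mu_1)=0$, the
divergence is positive on distinct Gaussian measures.

\medskip\noindent
(iv) \emph{The second equation.} For every bounded $P\ge0$, the operator
$r(P)$ is positive and invertible. Hence
\[
\ker\bar C=\ker\bar K(\bar C)=\bigcap_i\ker C_i=\ker\sum_iw_iC_i .
\]
If $C>0$, then $C^{1/2}$ is injective with dense range, so $G(C)=0$ is
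equivalent to $C^{1/2}G(C)C^{1/2}=0$. For $V=C^{1/2}C_i^{1/2}$ we have
$V\,r(V^*V)V^*=VV^*r(VV^*)$, by polynomial approximation of $r$. In view of
\eqref{eq:r}, the condition becomes
\[
(I+4C^2)^{1/2}=\sum_iw_i\big(I+4C^{1/2}C_iC^{1/2}\big)^{1/2}.
\]
By uniqueness of positive square roots, this is equivalent to
\eqref{eq:bary2}.
\end{proof}

\end{document}
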